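\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\br}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\mathrm{sgn}}

\begin{document}

\title{Sharp Complexity of Alternating Linearization \\ without the Skipping Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating linearization method of Scheinberg, Ma and Goldfarb minimizes the sum of a smooth and a nonsmooth convex function at the rate $O(1/k)$. It consists of Peaceman--Rachford splitting and a test that may skip half of an iteration. In this paper, we ask whether the test is needed. We prove that without it the worst-case error of the $k$-th iterate is $(1+o(1))R^2/(2\mu\sqrt{k})$, where $\mu$ is the step size and $R$ is the initial distance. This holds for every step size, and the leading constant does not depend on the smooth function. Hence the test improves the order of convergence. For sparse inverse covariance selection, the problem to which the method was applied, we show that the test has a price. For generic data with a connected, non-complete solution graph, it eventually skips at every iteration if the step size is small, and it obstructs convergence if the step size is large.
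\end{abstract}

\section{Introduction}
Many estimators in statistical learning balance a smooth loss against a nonsmooth regularizer. They solve a problem
\begin{equation}\label{prob}
\min_x\quad F(x)\equiv f(x)+g(x),
\end{equation}
where $f$ is convex and differentiable and $g$ is closed, proper and convex. An example is sparse inverse covariance selection (SICS), in which $X$ ranges over the set $S^n_{++}$ of positive definite matrices, $\hat\Sigma$ is a sample covariance matrix, and
\begin{equation}\label{sics}
f(X)=-\log\det X+\ip{\hat\Sigma}{X},\qquad g(X)=\rho\sum_{i,j}|X_{ij}|.
\end{equation}

Scheinberg, Ma and Goldfarb \cite{SMG} approached these problems through the symmetric alternating direction augmented Lagrangian method (SADAL), which is Peaceman--Rachford splitting \cite{LM}. They added a \emph{skipping step}, which discards the first half of an iteration when a majorization test fails. For the resulting method (ALM-S) they proved
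\begin{equation}\label{smg}
F(y^k)-F(x^*)\le \frac{\|y^0-x^*\|^2}{2\mu(k+k_n)}
\end{equation}
when $\nabla f$ is $L$-Lipschitz and $\mu\le 1/L$. Here $k_n$ counts the iterations that were not skipped. The companion paper \cite{GMS} introduces the test after noting that no comparable bound could be obtained for SADAL. This raises the question of whether the test is needed by the algorithm or only by the proof.

Later work on splitting methods does not answer this question. It concerns a family of methods with a relaxation parameter $\theta$, where $\theta=1$ is Douglas--Rachford splitting and $\theta=2$ is SADAL. For smooth $f$, Davis and Yin \cite{DY} proved an $o(1/k)$ rate for the best iterate when $\theta<2$, and for the last iterate when $\theta=1$ and $\mu L\le1.24$. Their slower $o(1/\sqrt k)$ rate in \cite{DY0} is for $\theta<2$ without smoothness. Wang et al.\ \cite{WMYZ} found the exact last-iterate bound $R^2/(4\mu(1+\theta(k-1)))$ when $f=0$ and $\theta\le\sqrt2$. Liu and Hu \cite{LH} recently proved the same bound for smooth $f$ when $\mu L\le2\sqrt2-1$ and $15/16\le\theta\le25/16$. They also showed that this formula fails at $k=2$ if $\theta$ exceeds the golden ratio, which leaves the order of convergence open. For $\theta=2$, the available results require strong or uniform convexity \cite{LM,C}, treat averaged iterates \cite{HLWY,DY0,CSYZZ}, or measure a primal--dual gap \cite{HY}. We know of no published rate for $F(y^k)-F(x^*)$ under the assumptions of \eqref{smg}.

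{\bf Our contribution.} We determine the worst-case last-iterate error of SADAL, including its leading constant, for every step size. It is of order $1/\sqrt k$, so the skipping step cannot be removed from \eqref{smg}, however small $\mu$ is. The bad iterates are rare: for $\mu L\le\sqrt2$ the \emph{best} iterate has error at most $R^2/(4\mu k)$. We then analyze the test on SICS. For generic data with a connected, non-complete solution graph and small $\mu$, the count $k_n$ stays bounded, so ALM-S turns into the iterative shrinkage method ISTA \cite{BT}. For large $\mu$, ALM-S cannot converge to the solution unless it lands on it exactly.

{\bf Organization of the paper.} Section 2 states the complexity bounds, and Section 3 treats SICS. Section 4 constructs the worst-case examples. The remaining proofs are in the Appendix.

\section{Alternating Linearization without Skipping}
Algorithm \ref{alg} describes both methods. ALM-S executes Step 2 and SADAL omits it.

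\begin{algorithm}[h]
\caption{Alternating linearization with and without skipping \cite{SMG}}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $y^0$, $\lambda^0$, $\mu>0$
\FOR{$k=0,1,\cdots$}
\STATE 1. $x^{k+1}:=\arg\min_x Q(x,y^k)\equiv f(x)+g(y^k)-\ip{\lambda^k}{x-y^k}+\frac1{2\mu}\|x-y^k\|^2$.
\STATE 2. (ALM-S only) If $F(x^{k+1})>Q(x^{k+1},y^k)$, then $x^{k+1}:=y^k$.
\STATE 3. $y^{k+1}:=\arg\min_y g(y)+\ip{\nabla f(x^{k+1})}{y}+\frac1{2\mu}\|y-x^{k+1}\|^2$.
\STATE 4. $\lambda^{k+1}:=\nabla f(x^{k+1})-(x^{k+1}-y^{k+1})/\mu$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call iteration $k$ \emph{skipped} if Step 2 resets $x^{k+1}$, and \emph{regular} otherwise. The optimality conditions of the two subproblems are
\begin{align}
x^{k+1}+\mu\nabla f(x^{k+1})&=y^k+\mu\lambda^k &&\text{(regular iterations)},\label{opt1}\\
x^{k+1}-\mu\nabla f(x^{k+1})&=y^{k+1}-\mu\lambda^{k+1},\quad -\lambda^{k+1}\in\partial g(y^{k+1}) &&\text{(all iterations)}.\label{opt2}
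\end{align}
In this section $\nabla f$ is $L$-Lipschitz with $L>0$, problem \eqref{prob} has a solution $x^*$, and the underlying space is $\br^n$ or any real Hilbert space. By \eqref{opt1}, SADAL depends on its input only through $y^0+\mu\lambda^0$. As in \cite{LH}, we therefore measure the initial distance by
\[
R:=\|y^0+\mu\lambda^0-x^*-\mu\nabla f(x^*)\|.
\]
Our main result consists of the following two theorems. The first is proved in the Appendix and the second in Section 4.

\begin{theorem}\label{upper}
For every $\mu>0$, the iterates of SADAL satisfy
\begin{equation}\label{main}
F(y^k)-F(x^*)\le\frac{R^2}{\mu}\left(\frac1{2\sqrt k}+\frac{C}{k^{2/3}}\right),\qquad\forall k\ge1,
\end{equation}
where $C$ depends only on $\mu L$. On each fixed problem, $F(y^k)-F(x^*)=o(1/\sqrt k)$.
\end{theorem}

\begin{theorem}\label{lower}
Let $\mu>0$ and $f=0$.

(i) For every $k\ge1$ and $R>0$ there are a polyhedral $(R/\mu)$-Lipschitz convex function $g$ on $\br^k$ and an input with initial distance $R$ and $-\lambda^0\in\partial g(y^0)$, for which SADAL gives
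\[
F(y^k)-F(x^*)=\frac{R^2}{2\mu(1+\sqrt k)}.
\]

(ii) For every positive sequence $\epsilon_k\to0$ there are a Lipschitz convex function $g$ on $\ell_2$ and an input with $-\lambda^0\in\partial g(y^0)$, for which $F(y^k)-F(x^*)\ge\epsilon_k/\sqrt k$ for infinitely many $k$.
\end{theorem}

Thus, as $\epsilon\to0$, the worst-case number of iterations after which SADAL \emph{remains} $\epsilon$-optimal is $(1+o(1))R^4/(4\mu^2\epsilon^2)$. For ALM-S with $\mu\le1/L$ this number is $O(1/\epsilon)$. The next result shows that SADAL nevertheless \emph{reaches} an $\epsilon$-optimal point in $O(1/\epsilon)$ iterations. It extends the best-iterate rate of \cite[Theorem 3.1]{DY} to $\theta=2$.

\begin{theorem}\label{sum}
For every $\mu>0$, the iterates of SADAL satisfy
\[
\sum_{k\ge1}\big(F(y^k)-F(x^*)\big)\le\max\Big\{1,\frac{\mu^2L^2}{2}\Big\}\frac{R^2}{4\mu}.
\]
\end{theorem}

For $\mu L\le\sqrt2$, both the best of $y^1,\ldots,y^k$ and their average therefore have error at most $R^2/(4\mu k)$. With $R$ in place of $\|y^0-x^*\|$, this is the most favorable case $k_n=k$ of \eqref{smg}. So the test can be dropped if the best iterate is returned instead of the last one.

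\section{The Skipping Step for SICS}
We now apply Algorithm \ref{alg} to \eqref{sics} with $\rho>0$, and write the iterates as $X^k,Y^k,\Lambda^k$. Let $X^*$ be the solution and let $\omega_{\min}$ and $\omega_{\max}$ be its extreme eigenvalues. The \emph{graph} of $X^*$ has an edge between $i\ne j$ when $X^*_{ij}\neq0$.

On this problem SADAL converges linearly for every $\mu>0$, by the classical argument of \cite{LM}. Indeed, put $Z^k=X^k+\mu\nabla f(X^k)$ and define $Z^*$ likewise. Then \eqref{opt1} and \eqref{opt2} give
\[
\|Z^{k+1}-Z^*\|^2\le\|Z^k-Z^*\|^2-4\mu\ip{X^k-X^*}{\nabla f(X^k)-\nabla f(X^*)}.
\]
Hence $X^k-\mu(X^k)^{-1}$ is bounded, and $X^k$ stays in a compact convex subset of $S^n_{++}$. On such a set $f$ is smooth and strongly convex, so the inequality is a strict contraction.

ALM-S behaves differently. To pass the test, the entries of $X^{k+1}$ outside the support of $X^*$ must be of second order in the error. The Hessian of $\log\det$ generically makes them of first order.

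\begin{theorem}\label{skip}
Fix $n$ and $\rho>0$. The following holds for all $\hat\Sigma\in S^n_{++}$ outside a set of Lebesgue measure zero. Suppose that the graph of $X^*$ is connected and not complete, and that $\mu\notin[\omega_{\min}^2,\omega_{\max}^2]$. Consider an infinite run of ALM-S with $Y^k\ne X^*$ for all $k$.

(i) If $Y^k\to X^*$, then all but finitely many iterations are skipped.

(ii) If $\mu>2\omega_{\max}^2$, then $Y^k$ does not converge to $X^*$.
\end{theorem}

The proof, given in the Appendix, uses only the tail of the run. It therefore also covers the version in \cite[Sections 3 and 4]{SMG}, where $\mu$ is eventually constant and Step 1 carries a constraint $X\succeq\frac\alpha2I$ with $\alpha\le\omega_{\min}$. Part (i) applies in particular to the step sizes $\mu<\alpha^2$ called for by the theory in \cite{SMG}. Since a skipped iteration is an ISTA step, the factor of two that \eqref{smg} offers over ISTA is asymptotically lost. We make no claim for $\mu\in[\omega_{\min}^2,\omega_{\max}^2]$.

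\section{Worst-Case Examples}
In this section we prove Theorem \ref{lower}. We use a maximum of linear functions that brings in one new coordinate per iteration. This device is familiar from lower bounds for subgradient methods (see, e.g., \cite{N,HLPR}). Here the subgradients nearly cancel in consecutive iterations.

\subsection{An example for a given iteration}
First let $\mu=1$. With $e_1,\ldots,e_k$ the standard basis of $\br^k$, define
\[
y^j=\sum_{t=1}^je_t,\qquad s_j=\sum_{t=j+1}^k(-1)^{t-j}e_t+(-1)^{k-j}\sqrt k\,e_k,\qquad j=0,\ldots,k,
\]
and
\[
g(y)=\max\{0,\ip{s_0}{y},\ldots,\ip{s_k}{y}\}.
\]
Then $x^*=0$ is a minimizer and $g(x^*)=0$. Table \ref{tab} shows the case $k=4$.

For $i<k$ we have $\ip{s_j}{y^i}=\sum_{j<t\le i}(-1)^{t-j}\in\{0,-1\}$, and the value is $0$ for $j=i$. For $i=k$ there is the additional term $(-1)^{k-j}\sqrt k$, so $\ip{s_j}{y^k}\le\sqrt k$ with equality for $j=k$. Hence
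\[
s_i\in\partial g(y^i)\quad(0\le i\le k),\qquad g(y^0)=\cdots=g(y^{k-1})=0,\qquad g(y^k)=\sqrt k.
\]
Moreover $s_j+s_{j+1}=-e_{j+1}$, that is, $y^j-s_j=y^{j+1}+s_{j+1}$. By \eqref{opt1} and \eqref{opt2}, the points $y^j$ and the multipliers $\lambda^j=-s_j$ are the iterates of SADAL for $f=0$. Finally,
\[
R^2=\|s_0\|^2=(k-1)+(1+\sqrt k)^2=2\sqrt k(1+\sqrt k),
\]
and $\|s_j\|\le R$ for all $j$. Thus $g$ is $R$-Lipschitz and $g(y^k)=R^2/(2(1+\sqrt k))$. Replacing $g,y^j,\lambda^j$ by $\tau g/\mu,\tau y^j,\tau\lambda^j/\mu$ with $\tau>0$ proves (i) for all $\mu$ and $R$.

\begin{table}[h]
\centering
\caption{The example for $k=4$ and $\mu=1$, where $R^2=12$}\label{tab}
\begin{tabular}{|c|c|c|c|}\hline
$j$ & $y^j$ & $s_j=-\lambda^j$ & $g(y^j)$\\\hline
0 & $(0,0,0,0)$ & $(-1,1,-1,3)$ & 0\\
1 & $(1,0,0,0)$ & $(0,-1,1,-3)$ & 0\\
2 & $(1,1,0,0)$ & $(0,0,-1,3)$ & 0\\
3 & $(1,1,1,0)$ & $(0,0,0,-3)$ & 0\\
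4 & $(1,1,1,1)$ & $(0,0,0,2)$ & 2\\\hline
\end{tabular}
\end{table}

The effect is not caused by a poor initial multiplier. For $\mu=1$, the input $y^0=-s_0$, $\lambda^0=0=\nabla f(x^*)$ produces the same $y^1,\ldots,y^k$, and then $R=\|y^0-x^*\|$.

\subsection{One example for infinitely many iterations}
Choose $k_1<k_2<\cdots$ with $\epsilon_{k_m}\le4^{-m-1}/\mu$. Let $g_m\ge0$ be the function from (i) for $k=k_m$ and $R=2^{-m}$. On $\ell_2=\bigoplus_m\br^{k_m}$, the block-separable function $g=\sum_mg_m$ is convex, Lipschitz and minimized at $0$. The concatenated inputs lie in $\ell_2$, and SADAL acts on each block separately. Hence
\[
g(y^{k_m})\ge\frac{4^{-m}}{2\mu(1+\sqrt{k_m})}\ge\frac{\epsilon_{k_m}}{\sqrt{k_m}},
\]
which proves (ii). These examples have unbounded dimension. We do not know the worst case in a fixed dimension, or when $g$ is required to be the $\ell_1$ norm.

\begin{thebibliography}{99}\small
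\bibitem{SMG} K. Scheinberg, S. Ma, and D. Goldfarb. Sparse inverse covariance selection via alternating linearization methods. \emph{NIPS}, 2010. arXiv:1011.0097.
\bibitem{LM} P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 16:964--979, 1979.
\bibitem{GMS} D. Goldfarb, S. Ma, and K. Scheinberg. Fast alternating linearization methods for minimizing the sum of two convex functions. arXiv:0912.4571.
\bibitem{DY} D. Davis and W. Yin. Faster convergence rates of relaxed Peaceman--Rachford and ADMM under regularity assumptions. \emph{Math. Oper. Res.}, 42:783--805, 2017. arXiv:1407.5210.
\bibitem{DY0} D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}. Springer, 2016.
\bibitem{WMYZ} B. Wang, S. Ma, J. Yang, and D. Zhou. Relaxed proximal point algorithm: tight complexity bounds and acceleration without momentum. \emph{INFORMS J. Optim.}, 8:141--162, 2026.
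\bibitem{LH} K. Liu and J. Hu. Sharp last-iterate objective bounds for Douglas--Rachford splitting. arXiv:2612.01305.
\bibitem{C} P. L. Combettes. The geometry of monotone operator splitting methods. arXiv:2310.08443, Section 6.4.2.
\bibitem{HLWY} B. He, H. Liu, Z. Wang, and X. Yuan. A strictly contractive Peaceman--Rachford splitting method for convex programming. \emph{SIAM J. Optim.}, 24:1011--1040, 2014.
\bibitem{CSYZZ} K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao. Peaceman--Rachford splitting method converges ergodically for solving convex optimization problems. arXiv:2501.07807.
\bibitem{HY} D. Han and X. Yuan. Convergence analysis of the Peaceman--Rachford splitting method for nonsmooth convex optimization. Preprint, Optimization Online.
\bibitem{BT} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2:183--202, 2009.
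\bibitem{N} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{HLPR} N. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. \emph{COLT}, 2019.
\bibitem{PSB} P. Patrinos, L. Stella, and A. Bemporad. Douglas--Rachford splitting: complexity estimates and accelerated variants. \emph{IEEE CDC}, 2014.
\bibitem{SZ} O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. \emph{ICML}, 2013.
\bibitem{HYZ} E. Hale, W. Yin, and Y. Zhang. Fixed-point continuation for $\ell_1$-minimization: methodology and convergence. \emph{SIAM J. Optim.}, 19:1107--1130, 2008.
\end{thebibliography}

\section{Appendix}

\subsection{Proofs of Theorems \ref{upper} and \ref{sum}}
We begin with a normalization and some definitions. If $R=0$, then $y^k=x^*$ for all $k\ge1$. Otherwise, replace $f$ and $g$ by
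\[
\frac{\mu}{R^2}\big(f(x^*+Rx)-f(x^*)-R\ip{\nabla f(x^*)}{x}\big),\qquad
\frac{\mu}{R^2}\big(g(x^*+Rx)-g(x^*)+R\ip{\nabla f(x^*)}{x}\big),
\]
and the iterates by $x_k=(x^k-x^*)/R$, $y_k=(y^k-x^*)/R$ and $s_k=\mu(\nabla f(x^*)-\lambda^k)/R$. We keep the names $f,g,F$ for the new functions. They are nonnegative and vanish at $0$, and $\nabla f$ is Lipschitz with constant $h=\mu L$. The original error is $R^2F(y_k)/\mu$. Below, $C$ denotes constants that depend only on $h$.

Put $a_k=\nabla f(x_k)$ and $z_k=x_k+a_k$. By \eqref{opt1} and \eqref{opt2}, for $k\ge1$,
\begin{equation}\label{rec}
x_k-a_k=y_k+s_k,\qquad z_{k+1}=y_k-s_k,\qquad s_k\in\partial g(y_k),\qquad\|z_1\|=1.
\end{equation}
Consequently
\begin{equation}\label{pm}
z_k+z_{k+1}=2(y_k+a_k),\qquad z_k-z_{k+1}=2(a_k+s_k)=2(x_k-y_k).
\end{equation}
Let $D(u,v)=f(u)-f(v)-\ip{\nabla f(v)}{u-v}$. We use the standard bounds \cite[Theorem 2.1.5]{N}
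\begin{equation}\label{smooth}
\frac1{2h}\|\nabla f(u)-\nabla f(v)\|^2\le D(u,v)\le\frac h2\|u-v\|^2.
\end{equation}
Applying $\|u+v\|^2-\|u-v\|^2=4\ip uv$ twice in \eqref{rec} gives
\begin{equation}\label{pi}
\pi_k:=\tfrac14\big(\|z_k\|^2-\|z_{k+1}\|^2\big)=\ip{x_k}{a_k}+\ip{y_k}{s_k}.
\end{equation}
By convexity and \eqref{smooth},
\begin{equation}\label{parts}
\ip{y_k}{s_k}\ge g(y_k)\ge0,\qquad \ip{x_k}{a_k}\ge f(x_k)+\frac{\|a_k\|^2}{2h}\ge\frac{\|a_k\|^2}{h}.
\end{equation}
Hence $\|z_k\|\le1$, $\sum_k\pi_k\le1/4$ and $\sum_k\|a_k\|^2\le h/4$. The same computation for two iterates gives
\begin{equation}\label{pair}
\|z_j-z_i\|^2-\|z_{j+1}-z_{i+1}\|^2=4\ip{x_j-x_i}{a_j-a_i}+4\ip{y_j-y_i}{s_j-s_i}\ge4D(x_j,x_i).
\end{equation}
So for each $m\ge0$ the distance $\|z_{i+m}-z_i\|$ is nonincreasing in $i$, and
\begin{equation}\label{Dsum}
\sum_{i\ge k}D(x_{i+m},x_i)\le\tfrac14\|z_{k+m}-z_k\|^2\le1.
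\end{equation}
Both inner products in \eqref{pair} are nonnegative. With \eqref{rec}, this also yields
\begin{equation}\label{lip}
\|a_j-a_i\|\le\|z_j-z_i\|,\qquad\|y_j-y_i\|\le\|z_j-z_i\|.
\end{equation}

The first lemma transfers bounds from the points $x_k$ to the points $y_k$.

\begin{lemma}\label{mid}
Fix any $u$, and let $\phi=D(\cdot,u)$ and $b_k=\nabla\phi(x_k)$. Then
\begin{equation}\label{mid1}
2\phi(y_k)\le\phi(x_k)+\phi(x_{k+1})+\frac{\|b_{k+1}\|^2-\|b_k\|^2}{2}+\frac{h-1/h}{4}\|b_{k+1}-b_k\|^2.
\end{equation}
In particular, $D(y_k,u)\le C(D(x_k,u)+D(x_{k+1},u))$ and $F(y_k)\le C(\pi_k+\pi_{k+1})$.
\end{lemma}

\begin{proof}
Let $\Delta=b_{k+1}-b_k=a_{k+1}-a_k$, and write $\nabla\phi(y_k)=(b_k+b_{k+1})/2+t$. By \eqref{rec}, $x_k+x_{k+1}-2y_k=-\Delta$. Since $\phi-f$ is affine, \eqref{smooth} holds for $\phi$. Adding its lower bounds for the pairs $(x_k,y_k)$ and $(x_{k+1},y_k)$, we get
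\[
\phi(x_k)+\phi(x_{k+1})-2\phi(y_k)+\frac{\|b_{k+1}\|^2-\|b_k\|^2}{2}+\ip t\Delta\ge\frac{\|t\|^2}{h}+\frac{\|\Delta\|^2}{4h}.
\]
Now \eqref{mid1} follows from $\ip t\Delta-\|t\|^2/h\le h\|\Delta\|^2/4$. The second claim follows from $\|b_k\|^2\le2h\phi(x_k)$. For the third, take $u=0$, so that $\phi=f$, and use \eqref{parts}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sum}]
Sum \eqref{mid1} with $\phi=f$ over $k\ge1$. The telescoping term contributes $-\|a_1\|^2/2\le0$, and $\sum_k\|a_{k+1}-a_k\|^2\le4\sum_k\|a_k\|^2$. Writing $r_+=\max\{r,0\}$ and using \eqref{parts} twice, we obtain
\begin{align*}
2\sum_kf(y_k)&\le2\sum_kf(x_k)+(h-1/h)_+\sum_k\|a_k\|^2\\
&\le2\sum_k\ip{x_k}{a_k}+(h-2/h)_+\sum_k\|a_k\|^2\le\max\{2,h^2\}\sum_k\ip{x_k}{a_k}.
\end{align*}
Since $g(y_k)\le\ip{y_k}{s_k}$, we conclude that $\sum_kF(y_k)\le\max\{1,h^2/2\}\sum_k\pi_k\le\max\{1,h^2/2\}/4$.
\end{proof}

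The next lemma is the key estimate. Consecutive points $z_k$ need not approach each other. Over an even number of steps, however, their displacement grows at most like that of a random walk with steps of length $O(1/\sqrt k)$. The triangle inequality, applied to the case $\ell=1$, would give only $\ell^2$ in place of $\ell$.

\begin{lemma}\label{lag}
For all $\ell,k\ge1$,
\[
\sum_{i\ge1}\|z_{i+2\ell}-z_i\|^2\le C\ell\qquad\text{and}\qquad\|z_{k+2\ell}-z_k\|^2\le C\ell/k.
\]
\end{lemma}

\begin{proof}
By \eqref{pm},
\[
\tfrac14\ip{z_i+z_{i+1}}{z_j-z_{j+1}}=\ip{y_i}{s_j}+\ip{y_i}{a_j}+\ip{a_i}{x_j-y_j}.
\]
Since $f$ and $g$ are convex and nonnegative,
\begin{gather*}
\ip{y_i}{s_j}\le g(y_i)+\ip{y_j}{s_j},\qquad\ip{y_i}{a_j}\le f(y_i)+\ip{x_j}{a_j},\\
\ip{a_i}{x_j-y_j}=f(x_j)-f(y_j)+D(y_j,x_i)-D(x_j,x_i)\le\pi_j+D(y_j,x_i).
\end{gather*}
Lemma \ref{mid} therefore gives
\[
\ip{z_i+z_{i+1}}{z_j-z_{j+1}}\le C\big(\pi_i+\pi_{i+1}+\pi_j+D(x_j,x_i)+D(x_{j+1},x_i)\big).
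\]
Set $j=i+m$ with $m\ge1$. By \eqref{Dsum}, uniformly in $k$ and $m$,
\begin{equation}\label{corr}
\sum_{i=1}^k\ip{z_i+z_{i+1}}{z_{i+m}-z_{i+m+1}}\le C.
\end{equation}
On the other hand, expanding the squares shows that
\begin{align*}
2\ip{z_i+z_{i+1}}{z_j-z_{j+1}}={}&\|z_{j+1}-z_i\|^2-\|z_j-z_{i+1}\|^2\\
&+\big(\|z_{j+1}-z_{i+1}\|^2-\|z_j-z_i\|^2\big)+8\pi_j.
\end{align*}
Let $V(m)=\sum_{i=1}^k\|z_{i+m}-z_i\|^2$, and sum this identity over $i\le k$ with $j=i+m$. The first term gives $V(m+1)$. The second gives at least $-V(m-1)$, by \eqref{pair}. The bracket telescopes to at least $-4$, and the last term is nonnegative. Hence \eqref{corr} implies $V(m+1)\le V(m-1)+C$. As $V(0)=0$, we get $V(2\ell)\le C\ell$ for every $k$, which is the first claim. The second follows because the summands are nonincreasing.
\end{proof}

Define $v_k=\frac12\|z_{k+2}-z_k\|$. This sequence is nonincreasing, and Lemma \ref{lag} gives $\sum_kv_k^2\le C$ and $v_k\le C/\sqrt k$. We next show that $f$ contributes only to lower-order terms. As in \cite{SZ,LH}, we compare with a well-chosen iterate rather than with the solution.

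\begin{lemma}\label{local}
For all $k\ge1$, we have $\|a_k\|\le Ck^{-1/3}$ and $F(y_k)\le\|s_k\|v_k+Ck^{-2/3}$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil k^{1/3}\rceil$. By \eqref{pi} and Lemma \ref{lag},
\[
4\sum_{i=k}^{k+2\ell-1}\pi_i=\|z_k\|^2-\|z_{k+2\ell}\|^2\le2\|z_k-z_{k+2\ell}\|\le Ck^{-1/3}.
\]
So some $j\in\{k,k+2,\ldots,k+2\ell-2\}$ has $\pi_j+\pi_{j+1}\le Ck^{-2/3}$. Also $\|z_j-z_k\|\le Ck^{-1/3}$, by Lemma \ref{lag}. Put $u=y_j$. From Lemma \ref{mid}, \eqref{parts} and \eqref{lip} we get
\[
F(u)\le Ck^{-2/3},\qquad\|y_k-u\|\le Ck^{-1/3},\qquad\|a_k\|\le\|a_j\|+\|a_k-a_j\|\le Ck^{-1/3}.
\]
Since $\|\nabla f(u)\|^2\le2hf(u)$, the upper bound in \eqref{smooth} yields $f(y_k)\le Ck^{-2/3}$.

It remains to bound $g(y_k)$. As in \eqref{pi}, for every $i$,
\[
\|z_i-u\|^2-\|z_{i+1}-u\|^2=4\ip{x_i-u}{a_i}+4\ip{y_i-u}{s_i}\ge4\big(f(x_i)+g(y_i)-F(u)\big).
\]
Adding the cases $i=k$ and $i=k+1$ and dropping nonnegative terms, we find
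\[
4g(y_k)-8F(u)\le\|z_k-u\|^2-\|z_{k+2}-u\|^2\le2\ip{z_k-u}{z_k-z_{k+2}}\le4\|z_k-u\|v_k.
\]
Finally, $z_k-u=s_k+2a_k+(y_k-u)$, so $\|z_k-u\|v_k\le\|s_k\|v_k+Ck^{-5/6}$.
\end{proof}

The last lemma shows that $\|s_k\|$ and $\sqrt k\,v_k$ cannot both be large. The potential $\Psi_i$ in its proof is twice the Douglas--Rachford envelope of \cite{PSB}.

\begin{lemma}\label{energy}
For all $k\ge1$, we have $\|s_k\|^2+kv_k^2\le1+Ck^{-1/3}$.
\end{lemma}

\begin{proof}
Let $\Psi_i=2f(x_i)+2g(y_i)+\|s_i\|^2-\|a_i\|^2$. By \eqref{parts} and \eqref{rec},
\[
\Psi_i\le4\ip{x_i}{a_i}+\|y_i+s_i\|^2=\|z_i\|^2\le1.
\]
From \eqref{rec} we have $y_i-y_{i+1}=s_i+2a_{i+1}+s_{i+1}$ and $x_i-x_{i+1}=a_i+2s_i+a_{i+1}$. Substitute these into
\[
g(y_i)-g(y_{i+1})\ge\ip{s_{i+1}}{y_i-y_{i+1}},\qquad f(x_i)-f(x_{i+1})=\ip{a_{i+1}}{x_i-x_{i+1}}+D(x_i,x_{i+1}).
\]
With $\Delta_i=a_{i+1}-a_i$, collecting terms gives
\begin{align*}
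\Psi_i-\Psi_{i+1}&\ge\|y_{i+1}-y_i\|^2-\|\Delta_i\|^2+2D(x_i,x_{i+1})\\
&=v_i^2-\ip{z_{i+2}-z_i}{\Delta_i}+2D(x_i,x_{i+1}).
\end{align*}
The equality holds because $z_{i+2}-z_i=2(y_{i+1}-y_i+\Delta_i)$, by \eqref{pm}. Now write $z_{i+2}-z_i=(x_{i+2}-x_i)+(a_{i+2}-a_i)$ and use the three-point identity
\[
\ip{x_{i+2}-x_i}{\Delta_i}=D(x_{i+2},x_i)+D(x_i,x_{i+1})-D(x_{i+2},x_{i+1}).
\]
Since $D\ge0$, we obtain
\begin{equation}\label{descent}
v_i^2\le\Psi_i-\Psi_{i+1}+D(x_{i+2},x_i)+\|a_{i+2}-a_i\|\,\|\Delta_i\|.
\end{equation}
Let $m=\lceil k^{2/3}\rceil\le k$. By \eqref{Dsum}, $\sum_{i\ge m}D(x_{i+2},x_i)\le v_m^2$, and hence $\sum_{i\ge m}\|a_{i+2}-a_i\|^2\le2hv_m^2$ by \eqref{smooth}. Also $\sum_i\|\Delta_i\|^2\le h$. Summing \eqref{descent} over $m\le i<k$ and applying the Cauchy--Schwarz inequality, we get
\[
(k-m)v_k^2\le1-\Psi_k+v_m^2+\sqrt2\,hv_m.
\]
Here $v_m\le Ck^{-1/3}$ and $mv_k^2\le Ck^{-1/3}$. Moreover $\Psi_k\ge\|s_k\|^2-Ck^{-2/3}$, by Lemma \ref{local}. The claim follows.
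\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
By Lemmas \ref{local} and \ref{energy},
\[
F(y_k)\le\frac{\|s_k\|^2+kv_k^2}{2\sqrt k}+Ck^{-2/3}\le\frac1{2\sqrt k}+Ck^{-2/3},
\]
which is \eqref{main}. Since $v_k^2$ is nonincreasing and summable, $kv_k^2\to0$. As $\|s_k\|$ is bounded, Lemma \ref{local} gives $F(y_k)=o(1/\sqrt k)$.
\end{proof}

\subsection{Proof of Theorem \ref{skip}}
We return to the functions in \eqref{sics}. All matrices are symmetric, and $\|\cdot\|$ is the Frobenius norm. Let $S$ be the support of $X^*$, let $P$ be the orthogonal projection onto the matrices supported on $S$, and let $P^\perp=I-P$. The Hessian of $f$ at $X^*$ is $H:E\mapsto(X^*)^{-1}E(X^*)^{-1}$. The optimality condition is
\begin{equation}\label{kkt}
\hat\Sigma=(X^*)^{-1}-\rho U,\qquad U_{ij}=\sgn(X^*_{ij})\ \text{ on }S,\qquad|U_{ij}|\le1\ \text{ off }S.
\end{equation}

\begin{lemma}\label{generic}
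For almost every $\hat\Sigma\in S^n_{++}$, (a) $|U_{ij}|<1$ off $S$, and (b) if the graph of $X^*$ is connected and not complete, then no eigenvector of $H$ is supported on $S$.
\end{lemma}

\begin{proof}
Fix one of the finitely many sign patterns of $X^*$, and let $N=n(n+1)/2$. By \eqref{kkt}, $\hat\Sigma\in\br^N$ is a smooth function of $N$ variables, namely the entries of $X^*$ on $S$ and those of $U$ off $S$. Such a map takes null sets to null sets, which proves (a). For (b), it suffices to show that almost every positive definite $X$ supported on $S$ is \emph{good}, meaning that $E\mapsto XEX$ has no eigenvector supported on $S$.

By the Cayley--Hamilton theorem, the solutions $E$ of $P^\perp(X^tEX^t)=0$, $0\le t<N$, form the largest invariant subspace of this self-adjoint map within the range of $P$. So $X$ is good if and only if this linear system has full column rank. Its minors are polynomials in $X$. Hence it is enough to find one good $X$, whose support may be smaller than $S$.

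Fix $(p,q)\notin S$ and a spanning tree of the graph, with adjacency matrix $M$. Let $X=\mathrm{Diag}(d)+\epsilon M$, where $d>0$ and the products $d_id_j$, $i\le j$, are distinct. For small $\epsilon$ the products of the eigenvalues of $X$ are also distinct. The eigenvectors of $E\mapsto XEX$ are then the multiples of $u_iu_j^\top+u_ju_i^\top$, where $u_i$ is the eigenvector of $X$ near $e_i$ with $u_i(i)=1$. We must make all their $(p,q)$ entries
\begin{equation}\label{entry}
u_i(p)u_j(q)+u_j(p)u_i(q)
\end{equation}
nonzero. Let $(i,r]$ be the vertex set of the tree path from $i$ to $r$, with $i$ removed. Solving the eigenvector equation in the coordinates other than $i$ by a Neumann series gives
\[
u_i(r)=\epsilon^{|(i,r]|}\big(c_{ir}+O(\epsilon)\big),\qquad c_{ir}=\prod_{t\in(i,r]}(d_i-d_t)^{-1}.
\]
Thus \eqref{entry} is nonzero for small $\epsilon>0$ if $i=j$, and it tends to $1$ if $\{i,j\}=\{p,q\}$.

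In the remaining cases $i\ne j$ and, by symmetry, $p\notin\{i,j\}$. The leading terms in \eqref{entry} can cancel only if $c_{ip}c_{jq}=-c_{jp}c_{iq}$. Suppose that this holds identically in $d$. The factor $d_i-d_p$ on the left can be matched only in $c_{iq}$, so $p\in(i,q]$. Likewise, the factor $d_j-d_p$ on the right forces $p\in(j,q]$. Hence $q\notin\{i,j\}$, and the factor $d_i-d_q$ on the right forces $q\in(i,p]$. But $p\in(i,q]$ and $q\in(i,p]$ imply $p=q$, a contradiction. So a generic $d$ and a small $\epsilon>0$ give a good $X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{skip}]
Let $\hat\Sigma$ be as in Lemma \ref{generic} and suppose that $Y^k\to X^*$. Put $E_k=Y^k-X^*\ne0$ and $B_k=X^{k+1}-X^*$.

\emph{Identifying the support.} Since $-\Lambda^k\in\partial g(Y^k)$ and $Q(\cdot,Y^k)$ is strongly convex, a regular iteration $k\ge1$ satisfies, as in \cite{SMG},
\[
F(X^*)\le F(X^{k+1})\le Q(X^{k+1},Y^k)\le Q(X^*,Y^k)-\frac{\|B_k\|^2}{2\mu}\le F(X^*)+\frac{\|E_k\|^2-\|B_k\|^2}{2\mu}.
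\]
A skipped iteration has $B_k=E_k$. So $\|B_k\|\le\|E_k\|$ in both cases. It follows that $X^k\to X^*$ and, by \eqref{opt2}, $\Lambda^k\to\nabla f(X^*)=-\rho U$. By Lemma \ref{generic}(a), there is a $\delta>0$ such that $|\Lambda^k_{ij}|\le\rho-\delta$ off $S$ for large $k$. Then $Y^k$ has the sign pattern of $X^*$, as is usual for shrinkage methods \cite{HYZ}. In particular $PE_k=E_k$ and $P\Lambda^k=P\nabla f(X^*)$.

\emph{Linearizing the iteration.} We have $g(Y^k)+\ip{\Lambda^k}{Y^k}=0$. In a regular iteration with large $k$, the test therefore gives
\[
\delta\|P^\perp B_k\|\le\sum_{i,j}\big(\rho|X^{k+1}_{ij}|+\Lambda^k_{ij}X^{k+1}_{ij}\big)\le\frac{\|B_k-E_k\|^2}{2\mu}.
\]
In a skipped iteration $P^\perp B_k=0$. Hence in both cases
\begin{equation}\label{off}
P^\perp B_k=O(\|E_k\|^2).
\end{equation}
Let $A$ be the restriction of $PH$ to the range of $P$. It is self-adjoint, with spectrum in $[\omega_{\max}^{-2},\omega_{\min}^{-2}]$. Applying $P$ to \eqref{opt1} and \eqref{opt2} and using \eqref{off}, we get
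\begin{align}
E_k&=(I+\mu A)PB_k+O(\|E_k\|^2)&&\text{(regular iterations)},\label{lin1}\\
E_{k+1}&=(I-\mu A)PB_k+O(\|E_k\|^2)&&\text{(all iterations)}.\label{lin2}
\end{align}
Consequently
\begin{equation}\label{dyn}
E_{k+1}=m_k(A)E_k+O(\|E_k\|^2),
\end{equation}
where $m_k(\sigma)=1-\mu\sigma$ for a skipped iteration and $m_k(\sigma)=(1-\mu\sigma)/(1+\mu\sigma)$ for a regular one. By the assumption on $\mu$, the numbers $\mu\sigma$, with $\sigma$ in the spectrum of $A$, all lie strictly on one side of $1$. So neither function vanishes on the spectrum, which gives $\|E_k\|=O(\|E_{k+1}\|)$. Moreover, the absolute values of the two functions are strictly monotone there, in the same direction.

\emph{Aligning the error with an eigenspace.} We adapt Poincar\'e's argument for perturbed linear recurrences. Order the distinct eigenvalues of $A$ so that $|m_k(\sigma_1)|>\cdots>|m_k(\sigma_r)|$ for both functions. Fix $t<r$, and let $q_k\in[0,1]$ be the fraction of $\|E_k\|^2$ carried by the first $t$ eigenspaces. By \eqref{dyn}, there is a $\gamma>1$ with
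\[
q_{k+1}\ge\psi(q_k)-o(1),\qquad\psi(q)=\frac{\gamma q}{\gamma q+1-q}.
\]
The function $\psi$ is increasing, and $\psi(q)-q$ has a positive minimum on $[\eta,1-\eta]$ for each $\eta\in(0,1/2)$. So if $q_k\ge\eta$ for a sufficiently large $k$, the sequence enters $[1-\eta,1]$ and stays there. It follows that $q_k\to0$ or $q_k\to1$. Take the smallest $t\le r$ for which the limit is $1$, and put $\sigma=\sigma_t$. The component of $E_k$ orthogonal to the eigenspace of $\sigma$ is then $o(\|E_k\|)$.

\emph{Conclusion.} Suppose that infinitely many iterations $k$ are regular. For these $k$, add \eqref{opt1} to the equation \eqref{opt2} of the preceding iteration:
\[
2Y^k=X^{k+1}+X^k+\mu\big(\nabla f(X^{k+1})-\nabla f(X^k)\big).
\]
Applying $P^\perp$, and using \eqref{off} and $\|E_{k-1}\|=O(\|E_k\|)$, we find $P^\perp H(B_k-B_{k-1})=O(\|E_k\|^2)$. On the other hand, \eqref{off}, \eqref{lin1} and \eqref{lin2} give
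\[
B_k-B_{k-1}=\Big(\frac1{1+\mu\sigma}-\frac1{1-\mu\sigma}\Big)E_k+o(\|E_k\|).
\]
The coefficient is nonzero, so $P^\perp HE_k=o(\|E_k\|)$ along the regular iterations. Any limit point $E$ of $E_k/\|E_k\|$ along them satisfies $\|E\|=1$, $PE=E$ and $HE=\sigma E$. This contradicts Lemma \ref{generic}(b) and proves (i).

If $\mu>2\omega_{\max}^2$, then every eigenvalue of $I-\mu A$ is less than $-1$. By (i) and \eqref{dyn}, $\|E_{k+1}\|\ge\|E_k\|>0$ for all large $k$. This contradicts $Y^k\to X^*$ and proves (ii).
\end{proof}

\end{document}
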